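# Branching Tensor Trains: A Kernel Theorem for Contractions with Polynomial Quantics Rank Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix of low quantics tensor train (QTT) rank maps vectors of low QTT rank to vectors of low QTT rank. We prove a converse. Let $A$ have order $N=2^L$ and spectral norm at most one. Suppose that, for all $r$ and $\varepsilon$, it maps Gaussian random vectors of QTT rank $r$ to within root mean square distance $\varepsilon$ of rank $(Lr/\varepsilon)^K$. Then, for every $\delta\in(0,1)$, $A$ lies within $\delta$, in the normalised Frobenius norm, of a *branching tensor train* with $(L/\delta)^{c(K)}$ parameters. In this format the order in which input digits are read depends on the rank index. The approximant can be applied to any vector of rank $r$ in a number of operations polynomial in $r$, $\log N$ and $1/\delta$. The rank growth condition is also necessary for such approximants to exist. We show that branching cannot be replaced by short sums of reordered QTT matrices, and that the Frobenius norm cannot be replaced by the spectral norm. The theorem asserts existence and does not give a fast construction of the train.

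*AMS Subject Classification:* 15A69, 15A86, 65F55, 68Q17

*Key words:* quantics folding, tensor trains, rank preserving operators, superfast transforms, branching programs.

## 1 Introduction

### 1.1 Operators in the quantics calculus

The quantics method of Khoromskij [9] and Oseledets [11] folds a vector of length $N=2^L$ into a $2\times\cdots\times2$ tensor and stores it as a tensor train. To compute with such vectors at a cost polynomial in $\log N$, one needs operators that keep the ranks small.

Definition 3.1 of [9] describes these operators in two ways. The class is introduced through its *action*: inputs of rank one give outputs of bounded rank. It is then used through a *kernel*: the matrix is itself a train, and ranks multiply in a matrix-vector product. A low rank kernel implies the action property, and such kernels are known in many cases, for instance for the Laplacian [8]. The reverse implication fails. The Fourier matrix has large QTT ranks, yet it acts efficiently in the format [4], because its ranks become small once the digits are reversed [3].

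This raises the question of which operators the quantics calculus can accommodate. Does every operator that preserves compressibility have a short description and a fast algorithm?

Several related results are known.

- Classical preserver theorems treat maps that do not increase the rank at all. In the invertible case these are Kronecker products composed with permutations of the factors [7, 15].
- Efremenko, Garg, Oliveira and Wigderson [5] consider linear maps that send rank-one tensors of order $L$ to matrices of rank $m$. They split such a map into $2^Lm$ separable terms. For quantics tensors this number is $Nm$.
- Stucchi, Cirac, Trivedi and Styliaris [13, Proposition 4] ask which unitaries preserve matrix product states. They show that only matrix product unitaries do so, provided the property persists when ancillary sites are adjoined. That proviso excludes digit reversal.

We are not aware of an earlier structure theorem that covers arbitrary polynomial rank growth without such a proviso.

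### 1.2 Why reordering the digits is not enough

The Fourier example suggests that a rank preserving operator might be a short sum of QTT matrices composed with digit permutations. The following example shows otherwise. We write
$$|||A|||=N^{-1/2}\|A\|_F,$$
so that unitary matrices have norm one.

Let $L=p(2p+1)$. Divide the digits into $p$ consecutive groups, each made of a control digit followed by two halves of $p$ digits. Let $A$ be the permutation matrix that exchanges the two halves in every group whose control digit is 1.

**Proposition 1.1** *The matrix $A$ maps QTT rank $r$ to QTT rank at most $2r^3$. If $B_1,\dots,B_M$ have QTT ranks at most $R$, the $P_i$ are digit permutations, and $|||A-\sum_i B_iP_i|||\le 1/2$, then $\max(M,R)\ge 2^{p/6-1}$.*

The proof is in §4.1. The matrix is nevertheless easy to apply: one reads a control digit and then decides which half to read next. A branching tensor train is a train that may make such decisions.

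### 1.3 Main results and plan of the paper

Our main result, Theorem 2.4, says that branching accounts for all polynomial rank growth of contractions, up to a small error in $|||\cdot|||$. The approximating train has size polynomial in $\log N$ and in the inverse error. No smoothness, sparsity or translation invariance is assumed. Corollary 2.5 states the resulting equivalence.

For arrays on a $d$-dimensional grid with $N_0$ points per axis, take $L=d\log_2N_0$, with the digits in any fixed order. For a fixed growth exponent, the bounds are then polynomial in $d\log N_0$.

Section 2 defines the format and states the theorem. Section 3 contains the proof. Section 4 shows that the format and the norms cannot be simplified in the obvious ways.

## 2 Branching trains and the kernel theorem

### 2.1 The format

Throughout, $L\ge2$, scalars are complex, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $V_j=\mathbb C^2$ and $W_j=\mathbb C^2$ be the spaces of the $j$-th input and output digit. For $\Sigma\subset\{1,\dots,L\}$ put $V_\Sigma=\bigotimes_{j\in\Sigma}V_j$, and define $W_{\le k}$ and $W_{>k}$ likewise. The full products are $V$ and $W$. A matrix is identified with its array of entries in $W\otimes V$.

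The *boundary* $\partial\Sigma$ is the set of $j<L$ such that exactly one of $j,j+1$ belongs to $\Sigma$.

A vector has QTT rank at most $r$ if
$$x(i_1,\dots,i_L)=G_1(i_1)\cdots G_L(i_L), \tag{2.1}$$
where the factors have sizes $1\times r$, $r\times r,\dots,r\times r$, $r\times1$. Its $k$-th *unfolding* is the matrix that separates the first $k$ digits from the others.

**Definition 2.1** *A branching tensor train is a directed graph with levels $0,\dots,L$ and the following data.*

- *Each node $v$ carries a digit set $\Sigma_v$. Level $0$ has one node, with the empty set. Level $L$ has one node, with the full set.*
- *Each edge $u\to v$ goes from some level $k-1$ to level $k$, satisfies $\Sigma_u\subset\Sigma_v$, and carries a tensor $C_{uv}\in W_k\otimes V_{\Sigma_v\setminus\Sigma_u}$. Every node after level $0$ has an incoming edge.*

*Put $a_v=1$ on level $0$, and $a_v=\sum_{u\to v}a_u\otimes C_{uv}\in W_{\le k}\otimes V_{\Sigma_v}$ on level $k$. The train represents the matrix $a_v$ on level $L$. Its size is the total number of entries of the $C_{uv}$. Its width is the largest number of nodes on a level. Its degree is $\max_v|\partial\Sigma_v|$.*

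Ordinary QTT matrices are the case $\Sigma_v=\{1,\dots,k\}$ on level $k$. In algebraic complexity theory, objects of this kind are called set-multilinear branching programs [1].

**Lemma 2.2** *Let $B$ be a branching train of size $s$, width $w$ and degree $\kappa$, and let $x$ be given by (2.1). Then $Bx$ has QTT rank at most $wr^\kappa\le sr^\kappa$. The nonzero entries of its cores can be computed in $O(Lsr^{2\kappa+3})$ operations.*

*Proof.* For a node $v$ on level $k$, contract $a_v$ with the cores $G_j$, $j\in\Sigma_v$, leaving the rank indices in $\partial\Sigma_v$ open. This gives at most $r^\kappa$ vectors in $W_{\le k}$.

The recursion for $a_v$ expresses these vectors through those of level $k-1$, with coefficients in $W_k$. The coefficients form the $k$-th core of $Bx$. They are obtained by contracting $C_{uv}$ with the cores on $\Sigma_v\setminus\Sigma_u$, a set with at most $2\kappa$ boundary points. This costs $O(Lr^{2\kappa+3})$ operations per entry of $C_{uv}$. ∎

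### 2.2 Statement of the theorem

The *Gaussian train of rank $r$* is the vector (2.1) with independent standard complex Gaussian core entries, multiplied by $(Nr^{L-1})^{-1/2}$. It is *isotropic*, meaning that $\mathbb E\,xx^*=I/N$. For every isotropic $x$ and every matrix $B$,
$$\mathbb E\|Bx\|^2=|||B|||^2. \tag{2.2}$$

**Definition 2.3** *Let $r,m\ge1$ be integers. A matrix $A$ passes the $(r,m,\varepsilon)$-test if, for the Gaussian train $x$ of rank $r$ and each $k$, the $k$-th unfolding of $Ax$ has root mean square Frobenius distance at most $\varepsilon$ from the matrices of rank at most $m$.*

In particular, $A$ passes the test if it maps every $x$ of QTT rank at most $r$ to within $\varepsilon\|x\|$ of QTT rank $m$.

**Theorem 2.4** *For every integer $K\ge0$ there is a constant $c(K)$ with the following property. Let $\|A\|\le1$ and $0<\delta<1$. Suppose that $A$ passes the $(r,m,\varepsilon)$-test for one triple satisfying*
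$$150\,Lm\le\delta^2(r/L)^{K+1}. \tag{2.3}$$
*Then there is a branching train $\tilde A$ of degree at most $6K+13$ and size at most $(Lm/\delta)^{c(K)}$ such that*
$$|||A-\tilde A|||\le2\sqrt L\,\varepsilon+\delta .$$

**Corollary 2.5** *For a family of matrices $A_L$ of order $2^L$ with $\|A_L\|\le1$, the following are equivalent.*

*(A) There is $K$ such that $A_L$ passes the $(r,\lceil(Lr/\varepsilon)^K\rceil,\varepsilon)$-test for all $L$, $r$ and $0<\varepsilon<1$.*

*(B) There is $c$ such that, for all $L$ and $0<\delta<1$, some branching train of degree at most $c$ and size at most $(L/\delta)^c$ lies within $\delta$ of $A_L$ in $|||\cdot|||$.*

*(C) There is $K$ such that, for all $L$, $r$, $0<\varepsilon<1$ and every isotropic random $x$ of QTT rank at most $r$, the vector $A_Lx$ has root mean square distance at most $\varepsilon$ from QTT rank $(Lr/\varepsilon)^K$.*

*Proof.* Assume (A), with $K$ an integer. Apply Theorem 2.4 with $\delta/2$ in place of $\delta$, with $\varepsilon=\delta/(4\sqrt L)$, and with $r=\lceil1200L^{2K+2}\varepsilon^{-K}\delta^{-2}\rceil$. This gives (B). Lemma 2.2 and (2.2) show that (B) implies (C). Finally, (C) applied to the Gaussian train gives (A). ∎

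## 3 Proof of the kernel theorem

We first show that at each output cut, $A$ is close to a short sum of components. Each component attaches a few intervals of input digits to the outputs on the left of the cut.

The main difficulty is to join these decompositions. The components are not orthogonal, so truncating cut by cut can amplify errors exponentially in $L$. We therefore construct a sequence of approximate resolutions of the identity, each refining the previous one. Their losses add, as in the usual sequential SVD.

### 3.1 Blocks, flat operators and probes

Fix the data of Theorem 2.4 and put
$$\delta_0=\frac{\delta}{5\sqrt L},\qquad\tau=\frac{\delta_0^2}{6m},\qquad\psi=N^{-1/2}A\in W\otimes V .$$
Then (2.3) reads $\tau(r/L)^{K+1}\ge1$. In particular $r>L$.

Divide the input digits into consecutive *blocks* of $b$ digits, numbered from 1, with fewer than $b$ digits left over at the end. Put $n=2^b$. The letters $S,T,U,J,D$ denote sets of blocks. The *intervals* of a set are its maximal runs of consecutive elements.

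We write poly for any quantity bounded by $(Lm/\delta)^{c}$, where $c$ depends only on $K$ and the bound is independent of $n$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot n^{-\sigma}$, where $\sigma>0$ depends only on $K$. Constants in $O(\cdot)$ depend only on $K$ in this section.

We take $n$ of the order of a sufficiently high power of $Lm/\delta$, and in particular $n\ge1/\tau$. If $b>L$, the exact QTT representation of $A$ already has the required size. So assume $b\le L$.

Operators are extended by the identity to factors on which they do not act. Ranks refer to the stated factors. We write $\operatorname{tr}_J$ for the unnormalised partial trace over $V_J$. A *marginal* of a vector $f$ is a partial trace of $ff^*$. Since $\|A\|\le1$,
$$\|\psi\|\le1,\quad\text{and the marginal of }\psi\text{ on }V_\Sigma\text{ is at most }2^{-|\Sigma|}I. \tag{3.1}$$

For $X\ge0$ we have
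$$X\le(\dim V_J)\operatorname{tr}_JX,\qquad\operatorname{rank}\operatorname{tr}_JX\le\dim V_J\cdot\operatorname{rank}X. \tag{3.2}$$
Indeed, the right side of the first inequality is the sum of the conjugates of $X$ by all Pauli products on $V_J$. The second inequality follows from the Schmidt decomposition. Both hold for digit sets as well.

Call $X\ge0$ *flat on $S$* if $\|\operatorname{tr}_JX\|\le n^{-|J|}$ for all $J\subset S$, including $J=\emptyset$. By (3.2), the *reduction* $n^{|J|}\operatorname{tr}_JX$ dominates $X$. It is flat on $S\setminus J$, and its rank is at most $n^{|J|}\operatorname{rank}X$.

Define the norm $\|Y\|_J=\|\operatorname{tr}_J(Y^*Y)\|^{1/2}$. If $J\cap J'=\emptyset$ and $Y$ acts as the identity on $V_{J'}$, taking the trace over $J'$ first gives
$$\|Y'Y\|_{J\cup J'}\le\|Y'\|_{J'}\|Y\|_J. \tag{3.3}$$

Let $C$ be a block, and let $Z\ge0$ satisfy $\|\operatorname{tr}_CZ\|\le1$. The *probe of $C$ defined by $Z$* is the pair $(Q,I-Q)$, where $Q$ is the spectral projector of $Z$ for the eigenvalues above $n^{-1/4}$. We call the two members *acceptance* and *rejection*. Since $Q\le n^{1/4}Z$,
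$$\|Q\|_C\le n^{1/8},\qquad\text{and}\qquad\|(I-Q)Y\|\le n^{-1/8}\ \text{ whenever }YY^*\le Z. \tag{3.4}$$

### 3.2 Decomposition at one cut

Fix $1\le k<L$, and let $\rho_\Sigma$ be the marginal of $\psi$ on $W_{\le k}\otimes V_\Sigma$. The moment formula in the next proof is the standard one for random tensor networks; see [6, 12].

**Lemma 3.1** *For all $\xi\in W\otimes V$,*
$$|\langle\xi,\psi\rangle|\le\varepsilon\|\xi\|+\sqrt m\Big(\sum_\Sigma r^{-|\partial\Sigma|}\langle\xi,\rho_\Sigma\xi\rangle\Big)^{1/2}.$$
*The same holds with the marginals on $W_{>k}\otimes V_{\Sigma^c}$.*

*Proof.* Write $\xi=N^{-1/2}B$. Let $Y$ and $Z$ be the $k$-th unfoldings of $Ax$ and $Bx$, where $x$ is the Gaussian train. Then $\langle\xi,\psi\rangle=\mathbb E\operatorname{tr}Z^*Y$. If $\Pi$ projects onto the leading $m$ right singular vectors of $Y$, then
$$|\operatorname{tr}Z^*Y|\le\|Z\|_F\|Y-Y\Pi\|_F+\sqrt m\,\|Z^*Y\|_F. \tag{3.5}$$

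In Wick's formula for $x\otimes x$, each core is paired either directly or crosswise. A rank index contributes $r^2$ if its two cores are paired alike, and $r$ otherwise. Hence
$$\mathbb E\,(x\otimes x)(x\otimes x)^*=N^{-2}\sum_\Sigma r^{-|\partial\Sigma|}\,\mathrm{Swap}_\Sigma ,$$
where $\mathrm{Swap}_\Sigma$ exchanges the two copies of $V_\Sigma$.

Now $\|Z^*Y\|_F^2=\operatorname{tr}(YY^*ZZ^*)$ is the quadratic form of the exchange of the two copies of $W_{\le k}$, evaluated at $Ax\otimes Bx$. Therefore
$$\mathbb E\|Z^*Y\|_F^2=\sum_\Sigma r^{-|\partial\Sigma|}\langle\xi,\rho_\Sigma\xi\rangle .$$
Take expectations in (3.5) and use Cauchy–Schwarz. Transposing the unfoldings gives the second assertion. ∎

From now on $g=K+2$.

**Lemma 3.2** *There are at most poly vectors $\chi_\alpha$, called the components at cut $k$, such that*
$$\Big\|\psi-\sum_\alpha\chi_\alpha\Big\|\le2\varepsilon+4\delta_0+\text{negligible}.$$
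*Each component has block sets $S_\alpha\subset U_\alpha$ with the following properties.*

*(A) Both sets have fewer than $g$ intervals, and $k/b-g\le|S_\alpha|\le|U_\alpha|\le k/b+g$.*

*(B) $\chi_\alpha=X_\alpha^{1/2}y_\alpha$ with $\|y_\alpha\|\le\mathrm{poly}$. Here $X_\alpha$ acts on $W_{\le k}\otimes V_{S_\alpha}$, is flat on $S_\alpha$, and has rank at most $n^g$.*

*(C) For every block $C\notin U_\alpha$ and every operator $Y$ defined on $W_{\le k}\otimes V$,*
$$\|Y\chi_\alpha\|\le\mathrm{poly}\cdot n^{-1/2}\|Y\|_C .$$

*Proof.* For each $\Sigma$, take a Schmidt decomposition $\psi=\sum\sqrt\lambda\,f\otimes f'$ with $f\in W_{\le k}\otimes V_\Sigma$. Call a term *principal* if $\lambda>\tau(r/L)^{|\partial\Sigma|}$. Index the principal terms for all $\Sigma$ by $a$. By (2.3) they have $|\partial\Sigma_a|\le K$, so there are at most $2L^K/\tau$ of them.

The marginal of $\sqrt{\lambda_a}f_a$ on $V_{\Sigma_a}$ has trace above $\tau$, rank at most $2^k$, and norm at most $2^{-|\Sigma_a|}$ by (3.1). Together with the same argument for $f_a'$, this gives
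$$\big||\Sigma_a|-k\big|\le\log_2(1/\tau)\le b. \tag{3.6}$$

The nonprincipal terms contribute at most $\tau\sum_\Sigma L^{-|\partial\Sigma|}\le6\tau$ to the norm of $\sum_\Sigma r^{-|\partial\Sigma|}\rho_\Sigma$. Thus, for any $H\ge\sum_a\lambda_af_af_a^*$, Lemma 3.1 gives
$$|\langle\xi,\psi\rangle|\le(\varepsilon+\delta_0)\|\xi\|+\sqrt m\,\langle\xi,H\xi\rangle^{1/2}.$$
For $\xi=\tau(\tau+H)^{-1}\psi$, the left side equals $\|\xi\|^2+\langle\xi,H\xi\rangle/\tau$. It follows that $\|\xi\|^2\le(\varepsilon+\delta_0)\|\xi\|+m\tau/4$, and hence
$$\|\psi-H(\tau+H)^{-1}\psi\|\le\varepsilon+2\delta_0. \tag{3.7}$$
The same bound holds for $H'=\sum_a\lambda_af_a'f_a'^*$.

Let $S_a$ be the set of blocks contained in $\Sigma_a$, and $U_a$ the set of blocks meeting $\Sigma_a$. Let $\Xi_a$ be the set of digits of $\Sigma_a$ outside $S_a$. It has at most $(K+1)b$ elements. Put
$$X_a=2^{|\Xi_a|}\operatorname{tr}_{\Xi_a}(\lambda_af_af_a^*).$$
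By (3.2), $X_a\ge\lambda_af_af_a^*$ and $\operatorname{rank}X_a\le n^g$. Complementary marginals of a vector have equal norms, and $\lambda_af_af_a^*\le\rho_{\Sigma_a}$. So (3.1) shows that $X_a$ is flat on $S_a$.

Put $H=\sum_aX_a$ and $G=H(\tau+H)^{-1}$, and define $G'$ in the same way from $H'$. By (3.7), $\|\psi-GG'\psi\|\le2\varepsilon+4\delta_0$. Moreover,
$$G'\psi=\sum_a\varphi_a,\qquad\varphi_a=z_a\otimes\sqrt{\lambda_a}f_a',\qquad\|z_a\|\le1/\tau .$$
By (3.1), the marginal of $\varphi_a$ on $W_{\le k}\otimes V$ is at most $z_az_a^*\otimes2^{-|\Sigma_a^c|}I$. Therefore
$$\|Y\varphi_a\|\le\tau^{-1}n^{-1/2}\|Y\|_C\qquad(C\notin U_a). \tag{3.8}$$

Let $H_a$ be the sum of those $X_{a'}$ with $S_{a'}\subset U_a$. Then
$$G-H_a(\tau+H_a)^{-1}=\tau(\tau+H)^{-1}(H-H_a)(\tau+H_a)^{-1}.$$
Each summand of $H-H_a$ is flat on some block outside $U_a$, and $H_a$ does not act on that block. By (3.3) and (3.8), the right side applied to $\varphi_a$ is negligible.

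We may therefore take the components
$$\chi_\alpha=X_{a'}(\tau+H_a)^{-1}\varphi_a,\qquad\alpha=(a',a),\quad S_{a'}\subset U_a,$$
with $X_\alpha=X_{a'}$, $S_\alpha=S_{a'}$ and $U_\alpha=U_a$. Property (A) follows from (3.6) and $|\partial\Sigma_a|\le K$. Property (B) holds by construction. Property (C) follows from (3.3) and (3.8). ∎

### 3.3 A local resolution of the identity

We need to distinguish the components by operators that each act on only a few unread blocks. We begin with a resolution of the identity that acts on all blocks, and then localise it.

Let $\mathcal M$ be a finite dimensional Hilbert space. For $\alpha=1,\dots,M$, let $X_\alpha$ act on $\mathcal M\otimes V_{S_\alpha}$ and be flat on $S_\alpha$. For $0<t\le1$ put
$$R_\alpha=t\Big(t+\sum_{\beta\le\alpha}X_\beta\Big)^{-1},\qquad\Phi_\alpha=\big(t+X_\alpha^{1/2}R_{\alpha-1}X_\alpha^{1/2}\big)^{-1/2}X_\alpha^{1/2}R_{\alpha-1}.$$
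The Woodbury formula gives $\Phi_\alpha^*\Phi_\alpha=R_{\alpha-1}-R_\alpha$. Thus
$$\sum_\alpha\Phi_\alpha^*\Phi_\alpha=I-R_M,\qquad\|R_M^{1/2}X_\alpha R_M^{1/2}\|\le t. \tag{3.9}$$

For a block set $U$, define $\Phi_\alpha(U)$ by the same formulas, with $X_\beta$ replaced by zero unless $S_\beta\subset U$. It is a contraction on $\mathcal M\otimes V_U$, and it vanishes unless $S_\alpha\subset U$. For a function $\Phi$ of block sets and $D\cap U=\emptyset$, put
$$\Delta_D\Phi(U)=\sum_{J\subset D}(-1)^{|D\setminus J|}\Phi(U\cup J).$$

**Lemma 3.3** *Let $\Lambda=400LMt^{-3}$. For $D\ne\emptyset$, both $\|\Delta_D\Phi_\alpha(U)\|_D$ and $\|\Delta_D\Phi_\alpha(U)^*\|_D$ are at most $(\Lambda n^{-1/2})^{|D|}$.*

*Proof.* Consider all functions $\Phi$ such that $\Phi(U)$ acts on $\mathcal M\otimes V_U$. Put
$$|\Phi|_j=\max_{U,\ |D|=j}\|\Delta_D\Phi(U)\|_D,\qquad[\Phi]_\zeta=\sum_{j\ge0}|\Phi|_j\frac{\zeta^j}{j!},\qquad[\Phi]'_\zeta=[\Phi]_\zeta-|\Phi|_0 .$$
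The product rule
$$\Delta_D(\Phi\Psi)(U)=\sum_{J\subset D}\Delta_{D\setminus J}\Phi(U\cup J)\,\Delta_J\Psi(U)$$
and (3.3) show that $[\cdot]_\zeta$ is a submultiplicative norm.

Suppose that $t\le\Psi(U)\le t_1$ for all $U$, and that $[\Psi]'_\zeta\le t/2$. Then $[I-\Psi/t_1]_\zeta\le1-t/(2t_1)$. The binomial series gives
$$[\Psi^{-s}]_\zeta\le(2/t)^s\qquad(s>0). \tag{3.10}$$

Regard $X_\beta$ as the function equal to $X_\beta$ when $S_\beta\subset U$, and to zero otherwise. Its difference $\Delta_DX_\beta(U)$ vanishes unless $D=S_\beta\setminus U$. By flatness, $|X_\beta|_j$ and $|X_\beta^{1/2}|_j$ are at most $n^{-j/2}$.

At $\zeta_0=t\sqrt n/(4M)$ we obtain $[X_\beta^{1/2}]_{\zeta_0}\le2$ and $[X_\beta]'_{\zeta_0}\le t/(2M)$. Hence $[R_\beta]_{\zeta_0}\le2$ by (3.10). At $\zeta=t\zeta_0/16$ it follows that
$$[t+X_\alpha^{1/2}R_{\alpha-1}X_\alpha^{1/2}]'_\zeta\le t/2 .$$
A second use of (3.10) bounds $[\Phi_\alpha]_\zeta$ and $[\Phi_\alpha^*]_\zeta$ by $6t^{-1/2}$. The claim follows because $j!\le L^j$ for $j\le L$. ∎

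**Lemma 3.4** *Let $\nu,q\ge1$ be integers depending only on $K$, and let $M\le\mathrm{poly}$. Suppose that each $S_\alpha$ has at most $\nu$ intervals and lies in a block set $\mathcal F$, and that $\operatorname{rank}X_\alpha\le n^q$. Then there are at most poly operators $\Gamma_j$, acting on $\mathcal M\otimes V_{J_j}$ with $J_j\subset\mathcal F$, with the following properties.*

*(A) $\sum_j\Gamma_j^*\Gamma_j\le I$, and $\|(I-\sum_j\Gamma_j^*\Gamma_j)^{1/2}X_\alpha^{1/2}\|$ is negligible for every $\alpha$.*

*(B) $\operatorname{rank}\Gamma_j\le n^{O(1)}$, and $J_j$ differs from some $S_\alpha$ by $O(1)$ blocks.*

*(C) Some blocks $C\in J_j$ are marked as certified, and these satisfy $\|\Gamma_j\|_C\le n^{1/4}$. Every block of $J_j$ is certified or adjacent to a certified block. The set $J_j$ has at most $\nu$ intervals, each containing more than $q$ certified blocks.*

*Proof. Step 1: removing short intervals.* Put $\ell_0=q$, $\ell_{i+1}=2(q+\nu\ell_i)$ and $\ell=\ell_{\nu+1}$. For each $\alpha$ there is $i\in\{0,\dots,\nu\}$ such that no interval of $S_\alpha$ has length in $(\ell_i,\ell_{i+1}]$. Put $w_\alpha=\ell_{i+1}$. Delete from $S_\alpha$ the intervals of length at most $\ell_i$, and replace $X_\alpha$ by the corresponding reduction.

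The new $X_\alpha$ dominates the old one, so it suffices to prove the lemma for the new data. Now $\operatorname{rank}X_\alpha\le n^{w_\alpha/2}$. Renumber so that $w_\alpha$ is nonincreasing. Then
$$\text{every interval of }S_\beta,\ \beta\le\alpha,\text{ is longer than }w_\alpha. \tag{3.11}$$
Take $t=n^{-1/(12\ell)}$. By our choice of $n$, we have $L\Lambda\le n^{1/4}$ and $(L\Lambda^2)^\ell\le n$.

*Step 2: expansion around $S_\alpha$.* Fix $\alpha$ and abbreviate $S=S_\alpha$, $w=w_\alpha$, $\Phi=\Phi_\alpha$ and $Y_D=\Delta_D\Phi(S)$. Möbius inversion gives
$$\Phi(S\cup J)=\sum_{D\subset J}Y_D\qquad(J\subset\mathcal F\setminus S).$$
Let $\Pi$ project onto the range of $X_\alpha$ in $\mathcal M\otimes V_S$. Since $Y_D=\Pi Y_D$,
$$\|Y_D\|^2\le\operatorname{tr}(\Pi Y_DY_D^*)\le n^{w/2}\|Y_D^*\|_D^2 .$$
Lemma 3.3 therefore gives
$$\sum_{|D|>w}\|Y_D\|\le n^{w/4}\sum_{j>w}(L\Lambda n^{-1/2})^j\le2n^{-1/4}. \tag{3.12}$$

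Suppose that $|D|\le w$ and $Y_D\ne0$. Every $C\in D$ belongs to some $S_\beta\subset S\cup D$ with $\beta\le\alpha$, since otherwise the difference in the direction $C$ vanishes. By (3.11), the interval of $S_\beta$ containing $C$ meets $S$. Thus
$$\text{each block of }D\text{ is joined to }S\text{ by consecutive blocks of }D. \tag{3.13}$$

*Step 3: probing outwards from $S$.* We build a binary tree. A vertex has a set $J^+$ of accepted blocks, a set $J^-$ of rejected blocks, and a product of projectors $\Omega$ acting on $\mathcal M\otimes V_{S\cup J^+\cup J^-}$. At the root both sets are empty and $\Omega=I$.

At a vertex, choose an unprobed block $C\in\mathcal F\setminus S$ that is adjacent to $S\cup J^+$ and within distance $w$ of $S$. If there is none, the vertex is a leaf. Otherwise, for each $D\ni C$ with $|D|\le w$ and $D\cap J^-=\emptyset$, put
$$Z_D=n^{|D'|}\operatorname{tr}_{D'}(\Omega Y_DY_D^*\Omega^*),\qquad D'=D\setminus(J^+\cup\{C\}).$$
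By (3.2), $Z_D\ge\Omega Y_DY_D^*\Omega^*$. The contraction $\Omega$ does not act on $D\setminus J^+$. Using (3.2) on $D\cap J^+$ and then Lemma 3.3, we find
$$\|\operatorname{tr}_CZ_D\|\le n^{|D|-1}\|Y_D^*\|_D^2\le\Lambda^{2w}/n .$$
There are at most $L^w$ such sets $D$, so $Z=\sum_DZ_D$ defines a probe of $C$. In one child, add $C$ to $J^+$ and replace $\Omega$ by $Q\Omega$. In the other, add $C$ to $J^-$ and replace $\Omega$ by $(I-Q)\Omega$.

The tree has depth at most $2\nu w$, and the operators $\Omega^*\Omega$ at its leaves sum to $I$.

Consider a leaf, and a set $D\not\subset J^+$ with $|D|\le w$ and $Y_D\neq0$. By (3.13), $D$ meets $J^-$. Applying (3.4) at the first rejection of a block of $D$ gives $\|\Omega Y_D\|\le n^{-1/8}$. Together with (3.12), this shows that $\Omega\Phi(\mathcal F)$ differs negligibly from
$$\Gamma=\Omega\,\Phi(S\cup J^+).$$

*Step 4: verification.* Take these operators $\Gamma$ for all $\alpha$ and all leaves, with $J=S\cup J^+\cup J^-$. By (3.9), $\sum\Gamma^*\Gamma$ differs from $I-R_M$ by a negligible amount $\theta$ in norm. Divide each $\Gamma$ by $\sqrt{1+\theta}$. Then $0\le I-\sum\Gamma^*\Gamma\le R_M+2\theta$, and (3.9) gives (A).

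Each $\Gamma$ factors through $\Pi$, and $|J\setminus S|\le2\nu w$. This gives (B).

Mark the blocks of $S\cup J^+$ as certified. For such a block $C$, put $U=(S\cup J^+)\setminus\{C\}$. Then
$$\Omega\,\Phi(S\cup J^+)=\Omega\,\Phi(U)+\Omega\,\Delta_{\{C\}}\Phi(U).$$
The second term has $\|\cdot\|_C$ at most 1 by Lemma 3.3. The first term vanishes if $C\in S$. If $C\in J^+$, the first of its factors to act on $C$ is the acceptance projector, so its $\|\cdot\|_C$ is at most $n^{1/8}$ by (3.3) and (3.4). Hence $\|\Gamma\|_C\le n^{1/4}$. The other assertions of (C) follow from the probing rule and (3.11). ∎

### 3.4 Joining the cuts

A *gap* of a block set $T$ is an interval of its complement. A *label* is a block set $T$, the blocks read so far, together with an ordering of its gaps from oldest to youngest.

The construction has rounds $k=1,\dots,L-1$. A *state* in round $k$ consists of a label and a contraction
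$$E:W_{\le k}\otimes V_T\to\mathcal M,$$
where $\mathcal M$ is a finite dimensional space. We start with the single state $T=\emptyset$, $E=1$. At the beginning of round $k$, each $E$ is extended by the identity on $W_k$.

To *split* a state by operators $\Gamma_j$ on $\mathcal M\otimes V_{J_j}$, where $J_j\cap T=\emptyset$ and $\sum\Gamma_j^*\Gamma_j\le I$, is to replace it by the states $\Gamma_jE$ with block sets $T\cup J_j$.

In round $k$ we use the operators $X_\alpha$ of Lemma 3.2 at cut $k$. For every state, $EX_\alpha E^*$ acts on $\mathcal M\otimes V_{S_\alpha\setminus T}$. It is flat on $S_\alpha\setminus T$, and its rank is at most $n^{g+|T\setminus S_\alpha|}$. Put $h=6g(g+1)$. Each state goes through three phases.

**Phase I: closing gaps.** To probe an unread block $C$, let $Z$ be the sum, over all $\alpha$ with $C\in S_\alpha$, of the reductions of $EX_\alpha E^*$ to $\mathcal M\otimes V_C$. Then $\|\operatorname{tr}_CZ\|\le\mathrm{poly}/n\le1$. Split the state by the probe defined by $Z$. Both outcomes add $C$ to $T$, and acceptance marks $C$ as certified.

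While $T$ has more than $g$ gaps, perform the following *sweep*, starting in the youngest gap.

1. Probe the first block of the current gap.
2. If the gap is now empty, end the sweep.
3. Otherwise, after acceptance repeat step 1 in the same gap. After rejection repeat it in the next older gap.
4. If no older gap is available, the sweep has *failed*, and the state is discarded.

During this phase, also discard any state with $|T|>k/b+h$.

**Phase II: reading new intervals.** Consider the indices $\alpha$ with $|T\setminus S_\alpha|\le h$. If there are none, discard the state. Otherwise apply Lemma 3.4 to the corresponding operators $EX_\alpha E^*$, with $\mathcal F$ the complement of $T$, $\nu=2g$ and $q=g+h$. Split the state by the resulting operators.

A gap that retains the first block of an old gap keeps its place in the order. All other gaps are appended as youngest, from left to right. There are now at most $3g$ gaps.

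**Phase III: merging.** Merge all states with the same label by stacking their operators into one column. The new $E^*E$ is the sum of the old ones.

We record the sizes. There are at most poly labels with at most $3g$ gaps. By Lemmas 3.2(A) and 3.4(B), at the end of round $k$ every state satisfies
$$|T|=k/b+O(1). \tag{3.14}$$
Hence Phase I makes $O(1)$ probes along any branch, and the whole construction has at most poly states. By Lemma 3.4(B), each merged operator has rank at most $\mathrm{poly}\cdot n^{O(1)}$.

The states, splittings and mergers form an acyclic directed graph. Fix a component $\chi_\alpha$ at cut $k$. Call a state in rounds $1,\dots,k$ *regular* if it can be reached from the initial state along a path whose certified blocks all lie in $U_\alpha$.

The next lemma explains the order of a sweep. A gap that survives a successful sweep suffers a rejection only when an older gap is closed, so rejections cannot accumulate in one place.

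**Lemma 3.5** *A regular state satisfies $|T\setminus S_\alpha|\le h$ and $|T|\le k/b+h$. If it has more than $g$ gaps, one of them is contained in $S_\alpha$.*

*Proof.* Let $U=U_\alpha\cup\{0\}$, where 0 is a fictitious block. Along a path that witnesses regularity, we claim the following.

1. Outside sweeps, the first block of the $i$-th oldest gap is within distance $3g+2-i$ of $U$.
2. Every block of $T$ is within distance $3g+2$ of $U$.
3. Every interval of $T$ contains block 1 or more than $2g$ blocks of $U_\alpha$.

All three hold initially. In a sweep, each probed block is either the original first block of its gap or follows a certified block. This preserves claim 2. Claim 3 is preserved because a probed block is block 1 or extends an interval of $T$.

Suppose that the sweep closes a gap. Older gaps are unchanged. Each younger gap has had exactly one rejection, so its first block has either moved by one or is within distance 2 of $U$. Its index has dropped by one. This preserves claim 1.

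In Phase II, an inherited gap keeps its first block, and its index does not increase. By Lemma 3.4(C), a new gap starts within distance 2 of $U$, and its index is at most $3g$. This gives claim 1. Claims 2 and 3 also follow from Lemma 3.4(C), since $q\ge2g$.

The set $U$ has at most $g$ intervals, so claim 2 gives $|T\setminus U_\alpha|\le2g(3g+2)$. Lemma 3.2(A) gives $|U_\alpha\setminus S_\alpha|\le2g$ and $|U_\alpha|\le k/b+g$. The two size bounds follow.

By claim 3, every interval of $T$ between two gaps meets $S_\alpha$. Hence each interval of the complement of $S_\alpha$ meets at most one gap of $T$. That complement has at most $g$ intervals, which proves the last assertion. ∎

Let $\Theta_k=\sum E^*E$, summed over the states at the end of round $k$ and regarded as an operator on $W\otimes V$. By construction,
$$I=\Theta_0\ge\Theta_1\ge\dots\ge\Theta_{L-1}\ge0 .$$

**Lemma 3.6** *For each component $\chi_\alpha$ at cut $k$, the quantity $\langle\chi_\alpha,(\Theta_{k-1}-\Theta_k)\chi_\alpha\rangle$ is negligible.*

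*Proof.* Give each state the mass $\|E\chi_\alpha\|^2$. Mergers preserve total mass, and splittings do not increase it. We must bound the mass lost in round $k$.

An edge from a regular state $E$ to an irregular state $\Gamma E$ certifies a previously unread block $C\notin U_\alpha$. By (3.3), $\|\Gamma E\|_C\le n^{1/4}$. Lemma 3.2(C) shows that this edge carries negligible mass. There are at most poly edges in rounds $1,\dots,k$. So the total mass that ever enters irregular states is negligible, and so is the mass lost there.

By Lemma 3.5, a regular state is never discarded in round $k$ for its size or for lack of indices. If it ends a failed sweep, that sweep rejected a block of $S_\alpha$. The corresponding probe had $Z\ge EX_\alpha E^*$. By (3.4) and Lemma 3.2(B), the mass after that rejection is negligible.

Finally, at a regular state in Phase II the index $\alpha$ is among those used. Lemmas 3.4(A) and 3.2(B) show that the mass lost in the splitting is negligible. ∎

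*Proof of Theorem 2.4.* Choose $n$ so large that, at each cut, the negligible term of Lemma 3.2 and the square roots of the quantities in Lemma 3.6 add up to at most $\delta_0$. Since $0\le\Theta_{k-1}-\Theta_k\le I$,
$$\|(\Theta_{k-1}-\Theta_k)^{1/2}\psi\|\le2\varepsilon+5\delta_0 .$$
Put $\tilde A=\sqrt N\,\Theta_{L-1}\psi$. Then
$$|||A-\tilde A|||^2\le\langle\psi,(I-\Theta_{L-1})\psi\rangle\le L(2\varepsilon+5\delta_0)^2=(2\sqrt L\,\varepsilon+\delta)^2 .$$

It remains to represent $\tilde A$. For a state $v$ at the end of round $k$, let $\mathcal U_v\subset W_{\le k}\otimes V_{T_v}$ be the range of $E_v^*$. The operator $E_v$ is a column of operators of the form $YE_u$, where $u$ is a state from the end of round $k-1$ with $T_u\subset T_v$. Therefore
$$\mathcal U_v\subset\sum_{u:\,T_u\subset T_v}\mathcal U_u\otimes W_k\otimes V_{T_v\setminus T_u}.$$
Take a basis of each $\mathcal U_v$ as the nodes on level $k$. This inclusion supplies the edge tensors. The formula $\tilde A=\sqrt N\sum_vE_v^*E_v\psi$, summed over the final states, supplies the edges into level $L$.

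Each level has at most $\mathrm{poly}\cdot n^{O(1)}$ nodes. By (3.14), each edge reads $O(b)$ digits, so its tensor has $n^{O(1)}$ entries. The size is therefore at most $(Lm/\delta)^{c(K)}$. A block set with at most $3g$ gaps has at most $6g+1=6K+13$ boundary points as a digit set. This is the stated bound on the degree. ∎

## 4 Sharpness of the formulation

### 4.1 Branching is necessary

The argument adapts the rank method of Nisan [10], with a random partition of the variables as in the lower bounds for sums of ordered branching programs [2].

*Proof of Proposition 1.1.* Inside each group, use one node per level for each value of the control digit, and merge the two nodes at the end of the group. This represents $A$ with width 2 and degree 3. Lemma 2.2 gives the rank bound.

For the lower bound, suppose that $M<2^{p/6-1}$. Fix the input and output control digits to the same value $\gamma\in\{0,1\}^p$. The resulting submatrix $A_\gamma$ permutes $2p^2$ digits. For at least half of all $\gamma$, its squared Frobenius error is at most $2^{2p^2-1}$.

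Colour the output digits in first halves red and those in second halves blue. Give each input digit the colour opposite to that of the output to which $A_\gamma$ sends it. The red–blue unfolding of $A_\gamma$ is a permutation matrix of order $2^{2p^2}$. For the values of $\gamma$ just selected, the same unfolding of the approximant must have rank at least $2^{2p^2-1}$.

The term $B_iP_i$ is a train whose sites each pair an output digit with an input digit. Cut it into $3p$ pieces, following the output control digits and halves. Its red–blue rank is then at most $R^{3p}2^{Z_i}$, where $Z_i$ counts the sites whose two digits are both free and have opposite colours.

Changing $\gamma_j$ reverses the colours of all free input digits in group $j$. So for uniform $\gamma$, the number $Z_i$ is a sum of $p$ independent variables in $[0,2p]$, and $\mathbb EZ_i\le p^2$. Hoeffding's inequality gives $\Pr(Z_i>3p^2/2)\le e^{-p/8}$.

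Since $Me^{-p/8}<1/2$, one of the selected $\gamma$ has $Z_i\le3p^2/2$ for all $i$. Then $MR^{3p}2^{3p^2/2}\ge2^{2p^2-1}$, which gives $R\ge2^{p/6-1}$. ∎

### 4.2 The error cannot be measured in the spectral norm

This remains so even if the rank condition is imposed on every input.

**Proposition 4.1** *For even $L$ there is a diagonal matrix $A$ with entries $\pm1$ that has the following two properties.*

*(A) For all $r$ and $0<\varepsilon<1$, it maps every $x$ of QTT rank $r$ to within $\varepsilon\|x\|$ of QTT rank $6r/\varepsilon^2$.*

*(B) Every branching train $\tilde A$ with $\|A-\tilde A\|<1$ has size at least $c\sqrt N/L$, where $c>0$ is an absolute constant.*

*Proof.* View $x$ as its middle unfolding, a square matrix of order $\sqrt N$. Consider the $2^{\sqrt N}$ operators that change the signs of a prescribed set of its diagonal entries.

That diagonal has $\ell^1$ norm at most the nuclear norm of the unfolding, hence at most $\sqrt r\,\|x\|$. Keeping its $\lceil4r/\varepsilon^2\rceil$ largest entries leaves an $\ell^2$ error of at most $\varepsilon\|x\|/2$. Each retained entry has QTT rank one. So all these operators satisfy (A).

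For $s\le\sqrt N/2$ there are $2^{O(sL)}$ choices of graph and digit sets of size at most $s$. For each choice, the real parts of the relevant $\sqrt N$ diagonal entries of $\tilde A$ are polynomials of degree at most $L$ in $2s$ real variables.

By Warren's theorem [14], $Q$ real polynomials of degree at most $L$ in $v\le Q$ variables have at most $(4eLQ/v)^v$ strict sign patterns. Thus only $2^{O(sL)}$ patterns occur in total. If $\|A-\tilde A\|<1$, then $\tilde A$ reproduces the sign pattern of $A$. Hence one of the $2^{\sqrt N}$ operators satisfies (B). ∎

## 5 Conclusions

For contractions, and with errors measured in the mean square, polynomial QTT rank growth is equivalent to approximability by branching trains of polynomial size and bounded degree. An operator that preserves quantics compressibility in this sense therefore has an approximant with polylogarithmic storage and a polylogarithmic matrix-vector product. This supplies the implication from action to kernel, once the order of the input digits is allowed to branch.

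The exponent $c(K)$ produced by the proof is large, and we have not tried to optimise it. We leave open whether the train can be found in polynomial time from matrix-vector products, and whether exact rank preservation yields an exact small representation for unitary matrices.
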